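\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond the Square-Root Lasso:\\ Convex Losses that Implicitly Learn the Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate square-root lasso adjusts to an unknown error covariance by minimizing a fixed convex loss. We study which error models can be learned in this implicit way. To every positive density for the $N$ errors we attach a convex loss, its optimal transport potential to a ball. When the $N$ responses have independent standard normal predictors, the penalized estimator has a universal tuning parameter and, for every error vector, an error bound determined by how well the density compresses small perturbations of that vector. In particular, for sufficiently sparse coefficients, one sequence of convex losses replaces the error variance by the entropy power for every stationary ergodic error process with finite variance. Next, we prove that a family of error distributions with bounded second moments and a white noise component admits a convex loss with asymptotically standard normal gradient if and only if its minimax redundancy is $o(N)$. For normal tensor-valued errors with well-conditioned Kronecker covariance, this says that the number of covariance parameters is $o(N)$. Finally, for normal errors and a normal design shared by all responses, we obtain variable selection guarantees which, for most responses, improve with error correlation. For matrix-valued responses the estimator is a semidefinite program and allows far more responses than subjects. We do not have an efficient algorithm for the general loss.

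\medskip\noindent\textbf{Keywords:} pivotal estimation, convex optimization, optimal transport, universal coding, tensor response regression
\end{abstract}

\section{Introduction}

Suppose that $q$ responses and $p$ predictors are recorded on each of $n$ subjects, and that
\begin{equation}\label{eq:mv}
Y=X\beta_*+\mathcal E,\qquad X\in\R^{n\times p},\quad \beta_*\in\R^{p\times q},
\end{equation}
where the rows of $\mathcal E$ have unknown covariance $\Sigma$. Dependence among the errors can be exploited by estimating $\beta_*$ and $\Sigma^{-1}$ together, at the cost of a nonconvex problem (Rothman et al., 2010). The multivariate square-root lasso (van de Geer and Stucky, 2016) instead minimizes the nuclear norm of $Y-X\beta$ plus a penalty. Molstad (2022) showed that this loss is pivotal when $n\ge q$ and the errors are left-spherical: the distribution of its gradient at $\mathcal E$ is free of $\Sigma$. In his simulations it also benefits from error correlation, although his error bounds, which grow with the largest eigenvalue of $\Sigma$, do not reflect this. He left open the extension to matrix- and tensor-valued responses.

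The familiar pivotal losses all rest on a symmetry. The Euclidean norm (Belloni et al., 2011) and the nuclear norm use rotations of the subjects, and rank dispersions (Jaeckel, 1972; Wang et al., 2020) use permutations. A Kronecker covariance with $q>n$, or a nonlinear time series, offers no comparable symmetry. This raises two questions. Which error models can a single convex loss learn without a separate estimation step? How much does the estimator of $\beta_*$ gain?

In this article, we show that both questions are governed by data compression. We regard all the errors as one vector $\eps\in\R^N$, so that $N=nq$ in \eqref{eq:mv}, and turn any positive density $f$ on $\R^N$ into a convex loss $L_f$. We have three main results.

First, consider the model
\begin{equation}\label{eq:stack}
y=X\beta_*+\eps,\qquad X\in\R^{N\times p},\quad\beta_*\in\R^p,
\end{equation}
with a standard normal design. This is univariate regression with arbitrarily dependent errors, and also a multi-response model in which each response has its own predictors (Chen and Banerjee, 2017). Theorem \ref{thm:error} bounds the estimation error for every convex penalty and every $\eps$. The role of the variance is played by a smoothed version of $f(\eps)^{-2/N}/(2\pi e)$. Mixing $e^{o(N)}$ candidate densities changes this quantity by a factor $1+o(1)$, so one loss serves all the candidates at once. For example, if $\beta_*$ has $s$ nonzero entries, $p\to\infty$, and $s\log p=o(N)$, a single sequence of losses has squared error at most $\{e^{2h}/(2\pi e)+o_P(1)\}\,2s\log p/N$ for every finite-variance stationary ergodic error process, where $h$ is its entropy rate (Corollary \ref{cor:adapt}).

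Second, compression is also necessary. For families of error distributions with bounded second moments and a white noise component, a convex loss with asymptotically standard normal gradient exists if and only if the minimax redundancy is $o(N)$ (Theorem \ref{thm:iff}). For normal errors on $d_1\times\cdots\times d_m$ arrays with well-conditioned Kronecker covariance, the condition is $\sum_kd_k^2=o(n\prod_kd_k)$ (Corollary \ref{cor:cov}).

Third, we return to \eqref{eq:mv} with normal predictors and normal errors. For every well-conditioned covariance model that meets this condition, Theorem \ref{thm:shared} and Proposition \ref{prop:bodies} give a convex estimator that selects no irrelevant predictor. For all but $o(q)$ responses $k$, it detects an effect as though the error standard deviation were $1/(\Sigma^{-1/2})_{kk}$. We require $\log^2(pq)=o(n)$ and a mild bound on $\|\beta_*\|_1$, but not $n\ge q$. For matrix-valued responses, the estimator solves a semidefinite program of polynomial size.

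We use the following notation. The Euclidean and Frobenius norms are both written $\|\cdot\|$, with inner product $\ip{\cdot}{\cdot}$. The spectral norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $k$th column of $A$ is $A_k$. The standard normal distribution on $\R^N$ and its density are both denoted $\gamma_N$, and $Z\sim\gamma_N$ is independent of all other variables. We write $\Phi$ for the normal distribution function, $\KL$ for Kullback--Leibler divergence, and $W_2$ for the quadratic Wasserstein distance.

\section{The Transport Loss}

\subsection{Implicit Estimation of the Error Distribution}

Let $f$ be a density on $\R^N$ that is positive almost everywhere, and let $v_N$ be the volume of the centered ball of radius $\sqrt N$. There is a convex function $L_f$ whose gradient maps $f$ to the uniform distribution on this ball (Brenier, 1991; McCann, 1995). It is finite and $\sqrt N$-Lipschitz. We call it the \emph{transport loss} of $f$. For a finite convex penalty $g$, we study
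\begin{equation}\label{eq:est}
\hat\beta\in\argmin_{\beta\in\R^p}\Big\{\frac1N L_f(y-X\beta)+\lambda g(\beta)\Big\}.
\end{equation}
The density $f$ is fixed before the data are seen and need not be the density of $\eps$. Typically it is a mixture over all the distributions one is willing to consider.

Define the noise level that $f$ assigns to a vector $r$ by
\[
\sigma_f(r)=\{v_Nf(r)\}^{-1/N}.
\]
By Stirling's formula,
\begin{equation}\label{eq:vol}
(5N)^{-1/2}(2\pi e)^{N/2}\le v_N\le(2\pi e)^{N/2}.
\end{equation}
Thus $\sigma_f(r)$ is essentially the standard deviation of white noise whose entropy equals the code length $-\log f(r)$. The following lemma says that $L_f$ is strongly curved wherever this code is short.

\begin{lemma}\label{lem:curv}
For every $r\in\R^N$ and every symmetric positive definite $A\in\R^{N\times N}$,
\[
\frac1N\E\ip{\nabla L_f(r+AZ)}{Z}\ \ge\ \det(A)^{1/N}\exp\{-\E\log\sigma_f(r+AZ)\}.
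\]
\end{lemma}

The Lipschitz constant, which determines the tuning parameter, is the same for all $f$. The curvature, which determines the accuracy, adjusts to the residual. Moreover, $f\ge e^{-cN}f_0$ implies $\sigma_f\le e^c\sigma_{f_0}$, so a mixture is almost as good as its best component.

\subsection{Relationship to Existing Methods}

The gradient of the nuclear norm maps every full-rank left-spherical distribution to the uniform distribution on a Stiefel manifold. Hence the multivariate square-root lasso also minimizes a transport potential, one that symmetry makes common to a whole family. The transport loss obtains an approximately common potential without symmetry. Massias et al.\ (2020) proved support recovery for a smoothed multivariate square-root lasso under white noise, a setting with no error dependence to exploit.

Optimal transport underlies the multivariate ranks of Chernozhukov et al.\ (2017). Deb et al.\ (2021) used these ranks to extend the efficiency bound of Chernoff and Savage (1958) to several multivariate families, and Yang and Wang (2024) used them to define a convex regression loss. These methods transport the empirical distribution of independent observations of fixed dimension. We transport a distribution for the entire sample, which permits arbitrary dependence. For independent univariate errors, Feng et al.\ (2024) estimate the best convex loss from the data. Their method is preferable in that setting, whereas our loss involves no such step.

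The mechanism of Lemma \ref{lem:curv}, a Jacobian identity followed by the arithmetic--geometric mean inequality, is that of Gromov's proof of the isoperimetric inequality; see Villani (2003, Chapter 6). Mixture codes are classical (Davisson, 1973). Our contribution is the connection, in both directions, between such codes and convex regression.

\section{Statistical Properties}

\subsection{Overview}

We first bound the error of \eqref{eq:est}, then characterize pivotality, and then combine the two. All proofs are in the Appendix. For a family $\mathcal P$ of distributions on $\R^N$, the minimax redundancy is
\[
\Red(\mathcal P)=\inf_f\sup_{P\in\mathcal P}\KL(P\,\|\,f).
\]
Each result states which of the following assumptions it uses. The positive constants $\tau$ and $\kappa$ do not depend on $N$.
\begin{itemize}
\item[]\textbf{A1.} Model \eqref{eq:stack} holds, and the entries of $X$ are independent standard normal variables, independent of $\eps$.
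\item[]\textbf{A2.} Each $P\in\mathcal P_N$ is the distribution of $\eps=\xi+\tau Z$ for some random vector $\xi$ independent of $Z$, and $\E\|\eps\|^2\le\kappa N$.
\item[]\textbf{A3.} The errors are $\mathcal E=G\Sigma^{1/2}$, where $G\in\R^{n\times q}$ has independent standard normal entries and $\Sigma$ belongs to a known set $\mathcal S$ of covariance matrices with eigenvalues in $[1/\kappa,\kappa]$.
\end{itemize}
In \textbf{A2}, the entries of $\xi$ may be dependent in any way. Assumption \textbf{A3} is a special case of \textbf{A2}, with $N=nq$ and $\tau^2=1/\kappa$.

\subsection{Error Bounds for Arbitrary Errors}

Let $\zeta\sim\gamma_p$, and define
\[
\bar\sigma(\theta)=\sup_{0<u\le\theta}\exp\{\E_Z\log\sigma_f(\eps+uZ)\},\qquad
\omega=\E\,{\rm dist}\{\zeta,\ \sqrt N\lambda\,\partial g(\beta_*)\}.
\]
The first quantity is the noise level that $f$ assigns to small perturbations of $\eps$. The second is the usual measure of the complexity of $\beta_*$ relative to the penalty.

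\begin{theorem}\label{thm:error}
Suppose \textbf{A1} holds, condition on $\eps$, and let $t>0$.
\begin{itemize}
\item[(i)] If $\theta>2\bar\sigma(\theta)(\omega+t)/\sqrt N$, then with probability at least $1-e^{-t^2/2}$, \eqref{eq:est} has a solution and every solution satisfies $\|\hat\beta-\beta_*\|\le\theta$.
\item[(ii)] Let $g=\|\cdot\|_1$, let $\beta_*$ have $s\ge1$ nonzero entries, and let $\rho\in(0,1)$. If
\[
(1-\rho)\theta>\bar\sigma(\theta)\Big\{\lambda\sqrt s+\frac{2(\sqrt s+t)}{\rho\sqrt N}\Big\},
\]
then with probability at least $1-2e^{-t^2/2}-2p\Phi(-\sqrt N\lambda)$, the same conclusion holds and every solution vanishes outside the support of $\beta_*$.
\end{itemize}
\end{theorem}

No assumption is made on $\eps$. For the $L_1$-norm with $\lambda=\{2\log(p/s)/N\}^{1/2}$, a direct calculation gives $\omega^2\le2s\log(ep/s)$. Because $g$ is arbitrary, a change of variables extends (i) to designs with rows ${\rm N}_p(0,\Gamma)$, with the error measured by $\|\Gamma^{1/2}(\hat\beta-\beta_*)\|$. Part (ii) removes the factor of two when $\sqrt N\lambda$ is large.

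\subsection{Pivotal Estimation}

A linear loss has a pivotal gradient but is useless, so a meaningful notion of pivotality must restrict the distribution of the gradient. We ask that it behave like the least squares gradient under white noise of unit variance. Write $\nabla L\#P$ for the distribution of $\nabla L(\eps)$ when $\eps\sim P$. We say that finite convex functions $L_N$ are \emph{normalizing} for the families $\mathcal P_N$ if
\[
\sup_{P\in\mathcal P_N}W_2^2(\nabla L_N\#P,\gamma_N)=o(N).
\]
For example, $\sqrt n$ times the nuclear norm is normalizing under \textbf{A3} when $q=o(n)$.

\begin{theorem}\label{thm:iff}
\begin{itemize}
\item[(i)] For every positive density $f$ and every distribution $P$ with a density,
\[
W_2^2(\nabla L_f\#P,\gamma_N)\le2\KL(P\,\|\,f)+\log(5N).
\]
If $P={\rm N}_N(0,V)$, the right side also bounds $\E\|\nabla L_f(\eps)-V^{-1/2}\eps\|^2$.
\item[(ii)] Under \textbf{A2}, normalizing convex losses exist if and only if $\Red(\mathcal P_N)=o(N)$.
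\end{itemize}
\end{theorem}

The second claim in (i) makes implicit covariance estimation precise. The gradient of one fixed convex function whitens the errors, up to the redundancy of $f$, for every $V$. The necessity in (ii) applies to all finite convex functions on $\R^N$, so no other construction can normalize a family that the transport loss cannot.

For covariance models, the condition is a count of parameters. Let $H(\delta)$ be the logarithm of the smallest size of a $\delta$-net of $\mathcal S$, with centers in $\mathcal S$, for the metric $q^{-1/2}\|\Sigma-\Sigma'\|$.

\begin{corollary}\label{cor:cov}
Suppose \textbf{A3} holds and $nq\to\infty$. Normalizing convex losses exist if and only if
\begin{equation}\label{eq:entropy}
H(\delta)=o(nq)\quad\text{for every fixed }\delta>0.
\end{equation}
In particular, fix $m\ge1$ and $\kappa_0>1$, and let $\mathcal S$ consist of all products $\Sigma^{(1)}\otimes\cdots\otimes\Sigma^{(m)}$ whose $k$th factor is $d_k\times d_k$ with eigenvalues in $[1/\kappa_0,\kappa_0]$. Then \eqref{eq:entropy} holds if and only if $\sum_kd_k^2=o(nq)$.
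\end{corollary}

For $m=1$ the condition is $q=o(n)$, which the nuclear norm already attains. For $d\times d$ responses it is only $n\to\infty$. For $d\times d\times d$ responses with $d\to\infty$, one subject is enough.

\subsection{Asymptotics with Unknown Error Distribution}

Let $f_P$ be the density of $P$. For a stationary process $(\eps_i)$ with finite variance, let $h_k\in[-\infty,\infty)$ be the differential entropy of $(\eps_1,\dots,\eps_k)$, equal to $-\infty$ if there is no density. Its entropy rate is $h=\inf_kh_k/k$.

\begin{corollary}\label{cor:adapt}
Suppose \textbf{A1} holds, $g=\|\cdot\|_1$, $\lambda=(2\log p/N)^{1/2}$, $p\to\infty$, and $\beta_*$ has $s\ge1$ nonzero entries with $s\log p=o(N)$.
\begin{itemize}
\item[(i)] If \textbf{A2} holds and $\Red(\mathcal P_N)=o(N)$, there are transport losses, depending only on $\mathcal P_N$, such that along every sequence of error distributions $P\in\mathcal P_N$,
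\[
\|\hat\beta-\beta_*\|^2\le\{1+o_P(1)\}\,\frac{f_P(\eps)^{-2/N}}{2\pi e}\cdot\frac{2s\log p}{N}.
\]
\item[(ii)] There is one sequence of transport losses such that, for every stationary ergodic error process with finite variance,
\[
\|\hat\beta-\beta_*\|^2\le\Big\{\frac{e^{2h}}{2\pi e}+o_P(1)\Big\}\frac{2s\log p}{N}.
\]
\end{itemize}
In both cases, with probability tending to one, no irrelevant predictor is selected.
\end{corollary}

For $P={\rm N}_N(0,V)$, the noise factor in (i) is asymptotically $\det(V)^{1/N}$, the geometric mean of the eigenvalues. The entropy power $e^{2h}/(2\pi e)$ in (ii) never exceeds the variance. For a normal process it is the innovation variance, so for a first order autoregression with coefficient $0.9$ it is 19\% of the variance. The convergence in (ii) is not claimed to be uniform over processes.

The leading constant cannot be lowered. For white noise of variance $\sigma^2$ and $\log s=o(\log p)$, both bounds match the minimax squared error $2\sigma^2s\log(p/s)/N$ over all estimators (Su and Cand\`es, 2016).

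\section{Shared Predictors and Computation}

\subsection{Variable Selection with a Shared Design}

We now consider \eqref{eq:mv} under \textbf{A3}. Here the gradient we want is $G$, and it can be approximated with a simpler loss. For a compact convex set $K\subset\R^{n\times q}$ containing zero, let
\begin{equation}\label{eq:estK}
L_K(R)=\max_{Q\in K}\ip QR,\qquad
\hat\beta\in\argmin_{\beta\in\R^{p\times q}}\Big\{\frac1nL_K(Y-X\beta)+\lambda\|\beta\|_1\Big\}.
\end{equation}
The choice $K=\{Q:Q^\top Q\preceq nI_q\}$ gives the multivariate square-root lasso. We need two more assumptions.
\begin{itemize}
\item[]\textbf{A4.} The entries of $X$ are independent standard normal variables, independent of $G$. Also, $pq\to\infty$, $\log^2(pq)=o(n)$, $\lambda=c\{2\log(pq)/n\}^{1/2}$ for a fixed $c>1$, and $\lambda\|\beta_*\|_1=o(q)$.
\item[]\textbf{A5.} We have $P(G\in K)\to1$ and $\max_{Q\in K}\max_k\|Q_k\|^2\le\{1+o(1)\}n$. There is a nonrandom symmetric $S$ with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$ such that $\|S-\Sigma^{1/2}\|^2=o(q)$ and
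$\max_{Q\in K}\tr(QSQ^\top)\le n\tr(S)+o(nq)$.
\end{itemize}
The last part of \textbf{A4} allows every response to have a bounded number of effects of order one.

\begin{theorem}\label{thm:shared}
Suppose \textbf{A3}--\textbf{A5} hold.
\begin{itemize}
\item[(i)] With probability tending to one, every zero row of $\beta_*$ is zero in every solution of \eqref{eq:estK}.
\item[(ii)] Fix $w\ge1$ and $\eta>0$. There are sets of responses $T_1,\dots,T_p$, with $\max_j|T_j|=o(q)$ and $T_j$ not depending on the $j$th row of $\beta_*$, that have the following property. If that row $b\ne0$ has at most $w$ nonzero entries, none of them in $T_j$, and
\[
b^\top\Sigma^{-1/2}b\ge(1+\eta)\lambda\|b\|_1,
\]
then the $j$th row of every solution is nonzero with probability tending to one, uniformly over such $j$.
\end{itemize}
\end{theorem}

For an effect on the single response $k$, the condition is $|b_k|\ge(1+\eta)\lambda/(\Sigma^{-1/2})_{kk}$. A method that analyzes this response alone faces the standard deviation $\Sigma_{kk}^{1/2}$. By Jensen's inequality, $1/(\Sigma^{-1/2})_{kk}\le\Sigma_{kk}^{1/2}$, strictly unless the $k$th error is uncorrelated with all the others. For a Kronecker covariance, the gains from the factors multiply.

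\subsection{A Semidefinite Program for Matrix-Valued Responses}

Let $q=d_1d_2$ and index the responses by pairs $(a,b)$. For $M\in\R^{q\times q}$, let $\mathcal R(M)$ be the $d_1^2\times d_2^2$ matrix with entries $\mathcal R(M)_{(a,a'),(b,b')}=M_{(a,b),(a',b')}$. This rearrangement sends Kronecker products to matrices of rank one (Van Loan and Pitsianis, 1993), and was used for covariance estimation by Tsiligkaridis and Hero (2013). With $t=n^{3/4}q^{1/4}(d_1+d_2)^{1/2}$, let $K_\otimes$ be the set of $Q$ for which some symmetric $B$ satisfies
\begin{equation}\label{eq:sdp}
\begin{pmatrix}I_n&Q\\Q^\top&nI_q+B\end{pmatrix}\succeq0,\qquad
\|\mathcal R(B)\|_{\rm op}\le t,\qquad
\max_k\|Q_k\|^2\le n+n^{3/4}.
\end{equation}

\begin{proposition}\label{prop:bodies}
Suppose \textbf{A3} holds, $n\to\infty$, and $\log^2q=o(n)$.
\begin{itemize}
\item[(i)] Under \eqref{eq:entropy}, there are sets $K$, depending only on $\mathcal S$ and $n$, that satisfy \textbf{A5} for every sequence $\Sigma\in\mathcal S$.
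\item[(ii)] If $\Sigma=\Sigma^{(1)}\otimes\Sigma^{(2)}$ and $d_1^2+d_2^2=o(nq)$, then $K_\otimes$ satisfies \textbf{A5}.
\end{itemize}
\end{proposition}

The dual of \eqref{eq:estK} with $K=K_\otimes$ maximizes $\ip QY$ subject to \eqref{eq:sdp} and $\|X^\top Q\|_\infty\le n\lambda$. This is a strictly feasible semidefinite program of size polynomial in $(n,p,q)$, and $\hat\beta$ is the multiplier of the last constraint. None of its inputs depends on $\Sigma$ or $\kappa$. The condition on $d_1$ and $d_2$ is the same as in Corollary \ref{cor:cov}.

\section{Discussion}

Within the scope of \textbf{A2}, a convex loss can normalize an error model exactly when the model can be compressed universally, and it then attains the entropy power in sparse regression. Three limitations remain. First, the transport loss is an existence result: we have no efficient way to evaluate it, and the sets in Proposition \ref{prop:bodies}(i) may have exponentially many constraints. Second, all our regression results use normal designs. For a shared design we treat only normal errors and variable selection, and we allow $o(q)$ exceptional responses. Third, the entropy power is an upper bound on the effective variance and is not optimal for every distribution. Generalized least squares with known $V$, for instance, attains the harmonic mean of the eigenvalues in \eqref{eq:stack}.

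\appendix
\section{Proofs}

\subsection{Preliminaries}

Throughout, $c'$ and $C$ denote positive constants that may depend on the fixed constants in the assumptions. We use the following published facts.
\begin{itemize}
\item[]\textbf{F1} (McCann, 1997, Theorem 4.4; Villani, 2003, Chapter 4). The Alexandrov Hessian of $L_f$ satisfies $\det\nabla^2L_f=v_Nf$ almost everywhere. The distributional Hessian of a convex function is a positive semidefinite matrix measure whose absolutely continuous part is the Alexandrov Hessian.
\item[]\textbf{F2} (Villani, 2003, Theorem 2.12). If $L$ is convex, $\eps$ and $Q=\nabla L(\eps)$ are square integrable, and $Q'$ has the same distribution as $Q$, then $\E\ip{Q'}\eps\le\E\ip Q\eps$.
\item[]\textbf{F3} (Talagrand, 1996). For every distribution $\nu$, $W_2^2(\nu,\gamma_N)\le2\KL(\nu\,\|\,\gamma_N)$.
\item[]\textbf{F4} (Kemperman, 1974). $\Red(\mathcal P)$ is the supremum of the mutual information $I(J;\eps)$ over finitely valued $J$, where $\eps$ given $J$ has distribution $P_J\in\mathcal P$. If it is finite, the infimum defining $\Red(\mathcal P)$ is attained by a total variation limit of finite mixtures from $\mathcal P$.
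\item[]\textbf{F5} (Guo et al., 2005). If $\eps$ is square integrable and $M(t)=\E\|\eps-\E(\eps\mid\eps+tZ)\|^2$, then $I(\eps;\eps+tZ)=\int_t^\infty M(u)u^{-3}du$.
\item[]\textbf{F6} (Slepian's inequality and Gordon, 1985). Let $U_{ij}$ and $V_{ij}$ be finite centered normal arrays such that $\E U_{ij}U_{i'j'}\ge\E V_{ij}V_{i'j'}$, with equality when $i=i'$. For any constants $c_{ij}$, $\min_i\max_j(U_{ij}+c_{ij})$ is stochastically at least as large as $\min_i\max_j(V_{ij}+c_{ij})$. The order is reversed for $\max_i\max_j$.
\end{itemize}

The next lemma is a form of the usual Gaussian min-max comparison (Thrampoulidis et al., 2015).

\begin{lemma}\label{lem:gordon}
Let $L$ be convex and $\sqrt N$-Lipschitz, let $T$ be a compact subset of the sphere of radius $\theta$ in $\R^p$, and let $\psi$ be continuous on $T$. Under \textbf{A1} and given $\eps$, each of the following holds with probability at least $1-e^{-t^2/2}$:
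\begin{align*}
\min_{\Delta\in T}\{L(\eps-X\Delta)+\psi(\Delta)\}&\ge\E L(\eps+\theta Z)+\E\min_{\Delta\in T}\{\sqrt N\ip\zeta\Delta+\psi(\Delta)\}-t\theta\sqrt N,\\
\max_{\Delta\in T}L(\eps-X\Delta)&\le\E L(\eps+\theta Z)+\sqrt N\,\E\max_{\Delta\in T}\ip\zeta\Delta+t\theta\sqrt N.
\end{align*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:gordon}.}
Write $L(r)=\sup_u\{\ip ur-L^*(u)\}$, with $u$ in a countable subset of the ball of radius $\sqrt N$. For an independent standard normal scalar $z$, put
\[
U_{\Delta u}=-\ip u{X\Delta}+\theta\sqrt Nz,\qquad V_{\Delta u}=\theta\ip uZ+\sqrt N\ip\zeta\Delta.
\]
The difference of their covariances is $(\theta^2-\ip\Delta{\Delta'})(N-\ip u{u'})$, which is nonnegative and vanishes when $\Delta=\Delta'$. Apply \textbf{F6} on finite index sets, take expectations, and pass to the limit. This bounds the expectations of the two left sides. Both are $\theta\sqrt N$-Lipschitz in $X$, so Gaussian concentration completes the proof. $\blacksquare$

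\subsection{Proof of Lemma \ref{lem:curv} and Theorem \ref{thm:error}}

\noindent\textbf{Proof of Lemma \ref{lem:curv}.}
Since $\nabla L_f$ is bounded, we may integrate by parts against the normal density. Dropping the singular part of the Hessian and using \textbf{F1},
\[
\frac1N\E\ip{\nabla L_f(r+AZ)}Z\ge\frac1N\E\tr\{A\nabla^2L_f(r+AZ)\}\ge\det(A)^{1/N}\,\E\{v_Nf(r+AZ)\}^{1/N}.
\]
The second step is the arithmetic--geometric mean inequality for the eigenvalues of $A^{1/2}\nabla^2L_fA^{1/2}$. Now apply Jensen's inequality. The expectation of $\log\sigma_f(r+AZ)$ exists in $(-\infty,\infty]$ because $\E f(r+AZ)<\infty$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:error}.}
Let $\varphi(u)=\E L_f(\eps+uZ)/N$. For $0<u\le\theta$, Lemma \ref{lem:curv} with $A=uI_N$ gives
\begin{equation}\label{eq:phi}
\varphi'(u)=\frac1N\E\ip{\nabla L_f(\eps+uZ)}Z\ge\frac u{\bar\sigma(\theta)}.
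\end{equation}
Let $D(\Delta)$ be the objective in \eqref{eq:est} at $\beta_*+\Delta$ minus its value at $\beta_*$.

(i) Take $\psi(\Delta)=N\lambda\{g(\beta_*+\Delta)-g(\beta_*)\}$. For $\|\Delta\|=\theta$ and any $v\in\partial g(\beta_*)$,
\[
\sqrt N\ip\zeta\Delta+\psi(\Delta)\ge-\theta\sqrt N\,\|\zeta+\sqrt N\lambda v\|.
\]
Optimize over $v$ and use the symmetry of $\zeta$. By Lemma \ref{lem:gordon} and \eqref{eq:phi}, with the stated probability,
\[
\min_{\|\Delta\|=\theta}D(\Delta)\ge\frac{\theta^2}{2\bar\sigma(\theta)}-\frac{\theta(\omega+t)}{\sqrt N}>0.
\]
Because $D$ is convex and $D(0)=0$, it has a minimizer and all minimizers lie inside the sphere.

(ii) Let $S$ be the support of $\beta_*$. Apply the first bound of Lemma \ref{lem:gordon}, with $\psi=0$, to the sphere of radius $\theta$ in $\R^S$, and the second to the sphere of radius $(1-\rho)\theta$. With probability at least $1-2e^{-t^2/2}$, every $\Delta$ supported on $S$ with $\|\Delta\|=\theta$ satisfies
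\begin{align*}
D(\Delta)-D\{(1-\rho)\Delta\}&\ge\varphi(\theta)-\varphi\{(1-\rho)\theta\}-\frac{2\theta(\sqrt s+t)}{\sqrt N}-\rho\theta\lambda\sqrt s\\
&\ge\rho\theta\Big\{\frac{(1-\rho)\theta}{\bar\sigma(\theta)}-\frac{2(\sqrt s+t)}{\rho\sqrt N}-\lambda\sqrt s\Big\}>0.
\end{align*}
By convexity along rays, the restriction of $D$ to $\R^S$ has a minimizer $\tilde\Delta$, and all its minimizers have norm less than $\theta$.

Choose $Q\in\partial L_f(\eps-X\tilde\Delta)$ satisfying the optimality conditions of the restricted problem, as a measurable function of $\eps$ and the columns of $X$ in $S$. As in the witness argument of Wainwright (2009), for every $\Delta\in\R^p$,
\[
D(\Delta)\ge D(\tilde\Delta)+\sum_{j\notin S}\big(\lambda-|X_j^\top Q|/N\big)|\Delta_j|.
\]
For $j\notin S$, $X_j$ is independent of $Q$, and $\|Q\|\le\sqrt N$. So all coefficients in the sum are positive except with probability at most $2p\Phi(-\sqrt N\lambda)$. In that case the minimizers of $D$ are exactly the restricted minimizers. $\blacksquare$

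\subsection{Proof of Theorem \ref{thm:iff} and Corollary \ref{cor:cov}}

\noindent\textbf{Proof of Theorem \ref{thm:iff}(i).}
Let $\nu=\nabla L_f\#P$, and let $\mu$ be uniform on the ball. By data processing, $\KL(\nu\,\|\,\mu)\le\KL(P\,\|\,f)$. On the ball, $\gamma_N\ge(2\pi e)^{-N/2}$, so \eqref{eq:vol} gives $d\mu/d\gamma_N\le\sqrt{5N}$. Hence $\KL(\nu\,\|\,\gamma_N)\le\KL(P\,\|\,f)+\frac12\log(5N)$, and \textbf{F3} gives the first claim.

If $\eps=V^{1/2}Z$, then $\E\log f(\eps)=-\KL(P\,\|\,f)-\frac12\log\det(2\pi eV)$. Lemma \ref{lem:curv}, the inequality $e^x\ge1+x$, and \eqref{eq:vol} give
\[
\E\ip{\nabla L_f(\eps)}Z\ge N+\tfrac12\log\det V+\log v_N+\E\log f(\eps)\ge N-\KL(P\,\|\,f)-\tfrac12\log(5N).
\]
Expanding $\E\|\nabla L_f(\eps)-Z\|^2$ and using $\|\nabla L_f\|^2\le N$ proves the second claim. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:iff}(ii).}
Sufficiency follows from (i), since under \textbf{A2} any $f$ with $\KL(P\,\|\,f)<\infty$ is positive almost everywhere.

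For necessity, suppose $L$ is convex and $W_2^2(\nabla L\#P,\gamma_N)\le\delta N$ for all $P\in\mathcal P_N$, where $0<\delta\le1$. Let $J$ be finitely valued, let $\eps$ given $J$ have distribution $P_J\in\mathcal P_N$, and put $Q=\nabla L(\eps)$. Coupling separately for each value of $J$, we obtain $G\sim\gamma_N$, independent of $J$, with $\E\|Q-G\|^2\le\delta N$. We will show that $G$ nearly determines $\eps$, so that $\eps$ carries little information about $J$.

\emph{Step 1.} We claim that every $W\sim\gamma_N$ independent of $G$ satisfies
\begin{equation}\label{eq:W}
\E\ip W\eps\le3\sqrt\kappa\,\delta^{1/4}N.
\end{equation}
Put $a=\delta^{1/4}$ and $G'=(1-a^2)^{1/2}G+aW$, so that $G'\sim\gamma_N$. Construct $Q'$ such that $(G',Q')$ has the distribution of $(G,Q)$. By \textbf{F2}, $\E\ip{Q'}\eps\le\E\ip Q\eps$. Two applications of the Cauchy--Schwarz inequality then give
\[
\E\ip{G'}\eps\le\E\ip G\eps+2\sqrt{\kappa\delta}\,N.
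\]
On the other hand, $\E\ip{G'}\eps\ge\E\ip G\eps-a^2\sqrt\kappa N+a\E\ip W\eps$. Together these yield \eqref{eq:W}.

\emph{Step 2.} For $t>0$, let $\eps^t=\eps+tZ$ with $Z$ independent of $(J,\eps,G)$. Given $(G,\eps^t)$, draw a conditionally independent copy $\eps'$ of $\eps$, and set $W=(\eps^t-\eps')/t$. Then $(G,W)$ has the distribution of $(G,Z)$, so \eqref{eq:W} applies. Writing $\hat\eps=\E(\eps\mid G,\eps^t)$,
\[
t\,\E\ip W\eps=\E\|\eps\|^2-\E\|\hat\eps\|^2=\E\|\eps-\hat\eps\|^2.
\]
The mean squared error on the right is therefore at most $3t\sqrt\kappa\delta^{1/4}N$, for every $t$. Since $G$ is independent of $J$, data processing and \textbf{F5}, applied conditionally on $G$, give
\[
I(J;\eps^t)\le I(J;\eps^t\mid G)\le I(\eps;\eps^t\mid G)\le3\sqrt\kappa\,\delta^{1/4}N/t.
\]
This step is an information-theoretic form of Sudakov's minoration.

\emph{Step 3.} Let $\mathsf h$ denote differential entropy. We have $\mathsf h(\xi+uZ)=I(\xi;\xi+uZ)+\mathsf h(uZ)$, and the first term is nonincreasing in $u$. By \textbf{A2}, therefore,
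\[
\mathsf h(\eps^t\mid J)-\mathsf h(\eps\mid J)\le\frac N2\log(1+t^2/\tau^2).
\]
Since $\mathsf h(\eps)\le\mathsf h(\eps^t)$, it follows that $I(J;\eps)\le I(J;\eps^t)+Nt^2/(2\tau^2)$. Take $t=\delta^{1/12}$ and apply \textbf{F4} to obtain
\[
\Red(\mathcal P_N)\le\Big(3\sqrt\kappa+\frac1{2\tau^2}\Big)\delta^{1/6}N.\qquad\blacksquare
\]

\medskip\noindent\textbf{Proof of Corollary \ref{cor:cov}.}
Let $f_\Sigma$ be the density of $\mathcal E$. Let $\mu_i\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, so that $\sum_i(\mu_i-1)^2$ is within a constant factor of $\|\Sigma-\Sigma'\|^2$. Then
\begin{align*}
\KL(f_\Sigma\,\|\,f_{\Sigma'})&=\frac n2\sum_i(\mu_i-1-\log\mu_i)\le Cn\|\Sigma-\Sigma'\|^2,\\
\int\sqrt{f_\Sigma f_{\Sigma'}}&=\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{n/2}\le\exp(-c'n\|\Sigma-\Sigma'\|^2).
\end{align*}
The uniform mixture over a $\delta$-net has redundancy at most $H(\delta)+C\delta^2N$. Thus \eqref{eq:entropy} implies $\Red=o(N)$.

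Conversely, let $f_1,\dots,f_M$ correspond to a maximal $\delta$-separated subset of $\mathcal S$, so that $\log M\ge H(\delta)$, and let $J$ be uniform. Following Haussler and Opper (1997), bound the conditional entropy of $J$ by its cross-entropy with the weights proportional to $f_j(\mathcal E)^{1/2}$. By Jensen's inequality,
\[
\Red\ge I(J;\mathcal E)\ge\log M-\E\log\sum_j\Big\{\frac{f_j(\mathcal E)}{f_J(\mathcal E)}\Big\}^{1/2}\ge-\log\big(M^{-1}+e^{-c'\delta^2N}\big).
\]
So $\Red=o(N)$ implies \eqref{eq:entropy}, and Theorem \ref{thm:iff}(ii) gives the first claim.

For Kronecker products, spectral norm nets of the factors give $H(\delta)\le\sum_kd_k^2\log(C/\delta)$ for $\delta<1$. For a lower bound, let $d=\max_kd_k$, which we may assume is large. At least half of the symmetric $d\times d$ sign matrices $A$ have $\|A\|_{\rm op}\le C\sqrt d$. By Hoeffding's inequality and greedy selection, $e^{c'd^2}$ of these differ pairwise in at least $d^2/8$ entries. Let the largest factor be $I_d+c_0A/\sqrt d$, with $c_0$ a small constant, and let the others be identities. These elements of $\mathcal S$ are separated by a fixed distance, so $H(\delta)\ge c'd^2$ for some fixed $\delta>0$. $\blacksquare$

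\subsection{Proof of Corollary \ref{cor:adapt}}

Apply Theorem \ref{thm:error}(ii) with $t=1/\rho=(\log p)^{1/8}$. The failure probability tends to zero, and the condition on $\theta$ becomes
\begin{equation}\label{eq:cond}
\theta>\{1+o(1)\}\bar\sigma(\theta)\lambda\sqrt s,\qquad\text{where }\lambda\sqrt s\to0.
\end{equation}

(i) Let $f$ attain $\Red(\mathcal P_N)$ as in \textbf{F4}. Finite mixtures from $\mathcal P_N$ have the form $\xi+\tau Z$, and the distributions of $\xi$ are tight by \textbf{A2}. So $f$ has this form too, which makes $\log f(r)+\|r\|^2/(2\tau^2)$ convex. By Jensen's inequality,
\[
\bar\sigma(\theta)\le\sigma_f(\eps)\exp\{\theta^2/(2\tau^2)\}.
\]
Put $V_P=f_P(\eps)^{-2/N}/(2\pi e)$. The positive part of $\log\{f_P(\eps)/f(\eps)\}$ has mean at most $\KL(P\,\|\,f)+1=o(N)$. With \eqref{eq:vol}, this gives $\sigma_f(\eps)^2\le\{1+o_P(1)\}V_P$. Also $V_P=O_P(1)$, because $V_P\ge\tau^2/e$ and $\E\log V_P\le\log\kappa$. For any fixed $\eta>0$, the choice $\theta=(1+\eta)V_P^{1/2}\lambda\sqrt s$ thus satisfies \eqref{eq:cond} with probability tending to one.

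(ii) For each $k$, take a countable set of compactly supported Lipschitz functions on $\R^k$ that is uniformly dense among the continuous compactly supported functions. Subtract a constant from each so that $\int e^\psi\gamma_k=1$. Enumerate the resulting pairs as $(k_l,\psi_l)$, $l\ge1$. By the variational formula for the divergence, every distribution $\nu$ on $\R^k$ satisfies
\begin{equation}\label{eq:DV}
\KL(\nu\,\|\,\gamma_k)=\sup_{l:\,k_l=k}\int\psi_l\,d\nu.
\end{equation}
For $k=k_l$ and $1\le a\le k$, define
\[
f_{l,a}(r)=\gamma_N(r)\exp\Big\{\sum_{i\le N-k+1,\ i\equiv a\ ({\rm mod}\ k)}\psi_l(r_i,\dots,r_{i+k-1})\Big\}.
\]
The blocks are disjoint, so $f_{l,a}$ is a density. Let $f=\sum_l2^{-l}k_l^{-1}\sum_af_{l,a}$. By concavity of the logarithm, for every $l$,
\[
\log f(r)\ge-l\log2+\log\gamma_N(r)+\frac1{k_l}\sum_{i\le N-k_l+1}\psi_l(r_i,\dots,r_{i+k_l-1}).
\]
Let $\theta_N\to0$. Since $\psi_l$ is Lipschitz, the ergodic theorem and \eqref{eq:vol} give, almost surely,
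\[
\limsup_N\log\bar\sigma(\theta_N)\le\frac1{k_l}\E\big\{(-\log\gamma_{k_l}-\psi_l)(\eps_1,\dots,\eps_{k_l})\big\}-\tfrac12\log(2\pi e).
\]
By \eqref{eq:DV}, the infimum of the right side over $l$ is $h-\frac12\log(2\pi e)$. For any $\eta>0$, the choice $\theta_N=\{e^{2h}/(2\pi e)+\eta\}^{1/2}\lambda\sqrt s$ therefore satisfies \eqref{eq:cond} for all large $N$, almost surely. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:shared} and Proposition \ref{prop:bodies}}

\noindent\textbf{Proof of Theorem \ref{thm:shared}.}
Solutions exist because $L_K\ge0$. Let $X_{-j}$ and $\beta_{*,-j}$ omit the $j$th predictor, and put $K^j=\{Q\in K:\|X_{-j}^\top Q\|_\infty\le n\lambda\}$. By the minimax theorem,
\[
F_j(R):=\min_B\{L_K(R-X_{-j}B)+n\lambda\|B\|_1\}=\max_{Q\in K^j}\ip QR.
\]
The $j$th row of any solution minimizes $F_j(Y-X_jv^\top)+n\lambda\|v\|_1$ over $v\in\R^q$. Given $X$, the errors have a density, so $F_j$ is almost surely differentiable at each point used below. It follows that the $j$th row is zero in every solution if $\|X_j^\top\nabla F_j(Y)\|_\infty<n\lambda$, and nonzero in every solution if $\|X_j^\top\nabla F_j(Y)\|_\infty>n\lambda$.

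(i) If the $j$th row of $\beta_*$ is zero, then $X_j$ is independent of $\nabla F_j(Y)\in K$. By the bound on column norms and a union bound, the failure probability is at most $2pq\exp[-n\lambda^2/\{2+o(1)\}]$, which tends to zero.

(ii) \emph{Step 1: whitening.} Write $Q^j(R)=\nabla F_j(X_{-j}\beta_{*,-j}+R)$ and $Q=Q^j(\mathcal E)$. By \textbf{A5} and the same union bound, $G$ belongs to every $K^j$ with probability tending to one. On this event, $\ip{Q-G}{X_{-j}\beta_{*,-j}+G\Sigma^{1/2}}\ge0$ because $Q$ is the maximizer over $K^j$. Hence
\[
-\ip{Q-G}{GS}\le2n\lambda\|\beta_*\|_1+C\sqrt{nq}\,\|G(\Sigma^{1/2}-S)\|=o_P(nq).
\]
Since $\tr(GSG^\top)=n\tr(S)+o_P(nq)$, assumption \textbf{A5} gives
\[
\kappa^{-1/2}\|Q-G\|^2\le\tr(QSQ^\top)-\tr(GSG^\top)-2\ip{Q-G}{GS}\le o_P(nq),
\]
uniformly in $j$. Let $e_{jk}=\E\min\{1,\|Q_k-G_k\|/\sqrt n\}$ and $\delta_j=q^{-1}\sum_ke_{jk}$. Then $\max_j\delta_j\to0$. The set $T_j=\{k:e_{jk}>\delta_j^{1/2}\}$ has at most $\delta_j^{1/2}q$ elements and does not depend on the $j$th row of $\beta_*$.

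\emph{Step 2: reduction to a small effect.} Let $a=ub$, with $u\in(0,1]$ chosen so that $a^\top\Sigma^{-1/2}a=(1+\eta)\lambda\|a\|_1$. As $a$ has at most $w$ nonzero entries, $c'\lambda\le\|a\|\le\|a\|_1\le C\lambda$. By convexity of $F_j$ in the direction $X_ja^\top$,
\[
\|X_j^\top\nabla F_j(Y)\|_\infty\|a\|_1\ge X_j^\top Q^j(\mathcal E+X_jb^\top)a\ge X_j^\top Q^j(\mathcal E+X_ja^\top)a.
\]
It suffices to show that the last quantity exceeds $n\lambda\|a\|_1$ with probability tending to one.

\emph{Step 3: change of measure.} Replace the row covariance of $\mathcal E$ by $\Sigma-aa^\top$. With $x=a^\top\Sigma^{-1}a=O(\lambda^2)$, the divergence between the two distributions is $\frac n2\{-x-\log(1-x)\}=O(n\lambda^4)=o(1)$. By Pinsker's inequality, we may work under the new distribution. Under it, $\mathcal E+X_ja^\top=\tilde G\Sigma^{1/2}$ for a standard normal matrix $\tilde G$ independent of $X_{-j}$. Linear regression gives
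\[
X_j=\tilde G\Sigma^{-1/2}a+z,
\]
where $z\sim{\rm N}_n\{0,(1-x)I_n\}$ is independent of $(\tilde G,X_{-j})$. Put $\tilde Q=Q^j(\tilde G\Sigma^{1/2})$. The pair $(\tilde Q,\tilde G)$ has the distribution of $(Q,G)$ in Step 1, and the support of $a$ avoids $T_j$. Hence $\|(\tilde Q-\tilde G)a\|=o_P(\sqrt n\lambda)$, and
\begin{align*}
X_j^\top\tilde Qa&=a^\top\Sigma^{-1/2}\tilde G^\top\tilde Ga+a^\top\Sigma^{-1/2}\tilde G^\top(\tilde Q-\tilde G)a+z^\top\tilde Qa\\
&=n\,a^\top\Sigma^{-1/2}a+o_P(n\lambda^2)+O_P(\sqrt n\lambda).
\end{align*}
Since $\sqrt n\lambda\to\infty$, this equals $\{1+\eta+o_P(1)\}n\lambda\|a\|_1$. All the bounds are uniform in $j$. $\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:bodies}.}
In both parts $K$ includes the constraint $\max_k\|Q_k\|^2\le n+n^{3/4}$. The matrix $G$ violates it with probability at most $q\exp(-\sqrt n/8)$, which tends to zero.

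(i) Choose $\delta\to0$ so slowly that $H(\delta)=o(nq)$, and put $t=(nq)^{3/4}\{1+H(\delta)\}^{1/4}=o(nq)$. Add the constraints $\tr(QSQ^\top)\le n\tr(S)+t$, where $S$ ranges over the square roots of the elements of a minimal $\delta$-net. By Bernstein's inequality, $G$ violates one of them with probability at most $\exp\{H(\delta)-c't^2/(nq)\}\to0$. Finally, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le C\|\Sigma-\Sigma'\|$ on $\mathcal S$, so the nearest element of the net supplies the matrix $S$ in \textbf{A5}.

(ii) Take $S=\Sigma^{1/2}$. Then $\mathcal R(S)$ has rank one, so its nuclear norm is $\|S\|\le\sqrt{\kappa q}$. Every $Q\in K_\otimes$ satisfies $Q^\top Q\preceq nI_q+B$, and therefore
\[
\tr(QSQ^\top)\le n\tr(S)+\ip{\mathcal R(B)}{\mathcal R(S)}\le n\tr(S)+t\sqrt{\kappa q}=n\tr(S)+o(nq).
\]
It remains to show that $B=G^\top G-nI_q$ satisfies $\|\mathcal R(B)\|_{\rm op}\le t$ with probability tending to one. Since $\sqrt n(d_1+d_2)=o(t)$, it suffices to prove that $\E\|\mathcal R(B)\|_{\rm op}\le C\sqrt n(d_1+d_2)$. Bounds of this kind are known (Pisier, 2012, Section 16), and we include the short argument.

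Let $U_i$ be the $i$th row of $G$ arranged as a $d_1\times d_2$ matrix, and let $U_i'$ be independent copies. Then $\mathcal R(B)=\sum_i(U_i\otimes U_i-\E U_i\otimes U_i)$. Rotating each pair $(U_i,U_i')$ by $45$ degrees shows that $U_i\otimes U_i-U_i'\otimes U_i'$ has the distribution of $U_i\otimes U_i'+U_i'\otimes U_i$. By Jensen's inequality, $\E\|\mathcal R(B)\|_{\rm op}\le2\E\|M\|_{\rm op}$, where $M=\sum_iU_i\otimes U_i'$.

For a word $\mathbf i=(i_1,\dots,i_{2r})$, let $m_{\mathbf i}=\E\tr(U_{i_1}U_{i_2}^\top\cdots U_{i_{2r-1}}U_{i_{2r}}^\top)$. By Wick's formula, $0\le m_{\mathbf i}\le m_*:=\E\tr\{(U_1U_1^\top)^r\}$. Also $\sum_{\mathbf i}m_{\mathbf i}=n^rm_*$, because $\sum_iU_i$ has the distribution of $\sqrt nU_1$. Hence
\[
\E\|M\|_{\rm op}^{2r}\le\E\tr\{(MM^\top)^r\}=\sum_{\mathbf i}m_{\mathbf i}^2\le n^rm_*^2.
\]
For $r=d_1+d_2$, Gaussian concentration of $\|U_1\|_{\rm op}$ gives $m_*^{1/r}\le C(d_1+d_2)$, which completes the proof. $\blacksquare$

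\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\item Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 1991.
\item S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. \emph{NeurIPS}, 2017.
\item H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 1958.
\item V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.}, 2017.
\item L. D. Davisson. Universal noiseless coding. \emph{IEEE Trans. Inform. Theory}, 1973.
\item N. Deb, B. B. Bhattacharya, and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.
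\item O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.
\item Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\item D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
\item D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.
\item L. A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.}, 1972.
\item J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math.}, 1974.
\item M. Massias, Q. Bertrand, A. Gramfort, and J. Salmon. Support recovery and sup-norm convergence rates for sparse pivotal estimation. \emph{AISTATS}, 2020.
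\item R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 1995.
\item R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
\item A. J. Molstad. New insights for the multivariate square-root lasso. \emph{J. Mach. Learn. Res.}, 2022. arXiv:1909.05041.
\item G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 2012.
\item A. J. Rothman, E. Levina, and J. Zhu. Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.}, 2010.
\item W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 2016.
\item M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\item C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
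\item T. Tsiligkaridis and A. O. Hero. Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.}, 2013.
\item S. van de Geer and B. Stucky. $\chi^2$-confidence sets in high-dimensional regression. In \emph{Statistical Analysis for High-Dimensional Data}. Springer, 2016.
\item C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer, 1993.
\item C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\item M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.
\item L. Wang, B. Peng, J. Bradic, R. Li, and Y. Wu. A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.}, 2020.
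\item X. Yang and T. Wang. Multiple-output composite quantile regression through an optimal transport lens. arXiv:2402.09098, 2024.
\end{list}

\end{document}
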